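# Gibbs-OT for Quadratic Cost on the Torus: Exponential Convergence and a Monge–Ampère Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs-OT is a simulated annealing oracle for Wasserstein losses. It was proposed as an alternative to Sinkhorn's algorithm, without a convergence rate or a guaranteed cooling schedule. We determine its speed for the quadratic cost on the $d$-dimensional flat torus. Let $T\le1$ be the temperature, let $\varepsilon=T^{2/(d+2)}$, and suppose that the marginals discretize positive Hölder densities at mesh at most $\varepsilon$. From any start, the expected duality gap after $t$ sweeps is at most $e^{-c\varepsilon t}$ times the initial gap, plus $C\varepsilon$. The constants do not depend on the support sizes. An explicit cooling schedule then gives a gap of $O(1/t)$ down to the mesh scale. We also prove that, as $T\to0$, the random potentials converge on the time scale $\varepsilon t$ to the unique viscosity solution of a parabolic Monge–Ampère equation. In particular, the order $\varepsilon$ of the rate is sharp.

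## 1. Introduction

An inexact oracle is useful in Wasserstein loss minimization (WLM) only if one knows how long to run it. Ye, Wang and Li (2017) built such an oracle, Gibbs-OT, by sampling a Boltzmann distribution on the dual polytope of optimal transport (OT). One sweep has the same complexity as one Sinkhorn iteration, and their experiments suggest that the numbers of iterations are comparable too. Their theory shows that the loss concentrates around its accumulated drift, but does not bound that drift. They leave open the rate of convergence and tune the cooling schedule by hand.

The difficulty is that all progress comes from the noise. At temperature zero, the algorithm stops moving after one sweep, wherever it starts. At positive temperature, one half of a sweep pushes the potential down and the other half pushes it up. Any motion toward the optimum is the difference of these two effects, and neither has a closed form.

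We analyze this motion for the quadratic cost on the torus, with positive Hölder densities discretized at mesh at most $\varepsilon=T^{2/(d+2)}$. There are two main results.

(i) The expected gap contracts at a rate of order $\varepsilon$ per sweep, until it is $O(\varepsilon)$ (Theorem 4.1). This bound is non-asymptotic and holds from every start. With cooling, an expected gap of $O(\varepsilon)$ takes $O(1/\varepsilon)$ sweeps, however many support points there are.

(ii) As $T\to0$, the convex potential computed by the sampler follows the deterministic flow
$$\partial_\tau u=\big(\bar p(x)\,\bar q(\nabla u)\big)^{-\frac1{d+2}}\;\Phi\!\left(\log\frac{\bar q(\nabla u)\det D^2u}{\bar p(x)}\right),\qquad \tau=\varepsilon t \tag{1}$$
(Theorem 5.1). Here $\bar p,\bar q$ are the densities, and $\Phi$ is an odd increasing function that depends only on $d$.

Berman (2020) showed that Sinkhorn's algorithm with regularization $\varepsilon$ follows $\partial_\tau u=\log(\bar q(\nabla u)\det D^2u/\bar p)$ on the same time scale. In this setting, the Gibbs-OT counterpart of the entropic parameter is therefore $T^{2/(d+2)}$, which is much larger than $T$.

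## 2. Related Work

Kalai and Vempala (2006) proved polynomial bounds for annealing on convex bodies, using hit-and-run with adaptive rescaling. For Gibbs samplers, the general bounds either require smooth targets (Ascolani et al., 2024) or grow with the number of coordinates (Goyal et al., 2025; Kook and Vempala, 2026). Here the target has hard constraints and one coordinate per support point. We know of no published convergence rate or dynamical limit for Gibbs-OT.

The closest results in OT concern Sinkhorn's algorithm. Berman (2020) obtained its parabolic limit and an $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iteration count on the torus, with mesh equal to $\varepsilon$; see also Deb et al. (2023). Chizat, Delalande and Vaškevičius (2024) proved exponential rates in continuous settings, and Chizat (2024) and Lipinski and Buze (2026) studied annealing. We borrow the plan of comparing the gap with the progress of one step (Altschuler et al., 2017), combined with a variance bound of the kind in Delalande and Mérigot (2023). In our case, progress must be measured on the law of the chain.

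The height $T^{2/(d+2)}$ is the usual cap scale for random polytopes (Bárány and Larman, 1988). The closest relative of (1) is the limit of convex hull peeling found by Calder and Smart (2020). From them and from Armstrong and Cardaliaguet (2018) we take the use of martingale concentration to solve a cell problem; see also Garnier and Ziliotto (2023). For peeling, affine invariance determines the equation up to a constant. Here it leaves a whole function $\Phi$, and we must rule out that the two opposing effects cancel on an interval.

## 3. Preliminaries of Optimal Transport and Gibbs-OT

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $M(x,y)=\frac12\operatorname{dist}(x,y)^2$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^d$.

**Definition 3.1 (Dual OT).** Let $p=\sum_ip_i\delta_{x_i}$ and $q=\sum_jq_j\delta_{y_j}$ be finitely supported probability measures with positive weights, and let $M_{ij}=M(x_i,y_j)$. Put
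$$V(g,h)=\langle p,g\rangle-\langle q,h\rangle,\qquad \Omega=\{g_i-h_j\le M_{ij}\ \ \forall i,j\},\qquad W=\max_\Omega V.$$
The *envelopes* of $h$ and $g$ are
$$U_h(x)=\min_j\,[h_j+M(x,y_j)],\qquad L_g(y)=\max_i\,[g_i-M(x_i,y)].$$
A function used as a vector is evaluated at the atoms.

**Definition 3.2 (Gibbs-OT).** Given $g^{(0)}$, sweep $t\ge1$ draws fresh standard exponential variables $\theta_j,\theta_i'$ and sets
$$h^{(t)}_j=L_{g^{(t-1)}}(y_j)+T\theta_j/q_j,\qquad g_i^{(t)}=U_{h^{(t)}}(x_i)-T\theta'_i/p_i .$$
The oracle returns $U^{(t)}=U_{h^{(t)}}$. This is the unconstrained version in Ye et al. (2017).

**Definition 3.3 (Gap).** Let $\hat g=U_{L_g}\ge g$ and $\hat h=L_{U_h}\le h$. Define
$$\operatorname{gap}(g)=W-V(\hat g,L_g),\qquad \operatorname{gap}(h)=W-V(U_h,\hat h).$$

The gap measures the quality of the oracle. By feasibility, $U_h$ is an approximate subgradient: for all weights $p'$,
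$$W(p',q)\ge W(p,q)+\langle U_h,p'-p\rangle-\operatorname{gap}(h).$$

**Assumption (H).** We have $\varepsilon=T^{2/(d+2)}\le1$. There are positive Hölder continuous probability densities $\bar p,\bar q$ on $\mathbb T$ with $W_\infty(p,\bar p)\le\varepsilon$ and $W_\infty(q,\bar q)\le\varepsilon$. That is, $p$ and $q$ arise from $\bar p$ and $\bar q$ by moving mass a distance at most $\varepsilon$.

Let $(g^*,h^*)$ be optimal potentials for $(\bar p,\bar q)$, and let $\varphi=|x|^2/2-g^*$. Then $\varphi$ is $C^2$ and uniformly convex, and $\nabla\varphi$ pushes $\bar p$ to $\bar q$ (Cordero-Erausquin, 1999). Fix $\Lambda$ such that $\Lambda^{-1}\le\bar p,\bar q\le\Lambda$ and
$$\Lambda^{-1}|x-x'|^2\le B(x,x'):=\varphi(x)-\varphi(x')-\nabla\varphi(x')\cdot(x-x')\le\Lambda|x-x'|^2 .$$
Outside Appendix B, the constants $c,C>0$ depend only on $d$ and $\Lambda$.

Write $U^c(y)=\max_x[U(x)-M(x,y)]$ and $L^c(x)=\min_y[L(y)+M(x,y)]$. The *conjugate pair* $(U,L)$ of a vector $h$ is $(U_h,U_h^c)$, and that of $g$ is $(L_g^c,L_g)$. Its continuous gap is
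$$\mathcal J=\int(g^*-U)\,\bar p-\int(h^*-L)\,\bar q .$$
These functions and $M$ are uniformly Lipschitz, and the atoms are $\varepsilon$-dense. Hence
$$|\mathcal J-\operatorname{gap}|\le C\varepsilon,\qquad V(g^*,h^*)\ge W-C\varepsilon. \tag{2}$$

## 4. Exponential Convergence via Free Energy Dissipation

**Theorem 4.1 (Finite time convergence).** *Assume (H). For every $g^{(0)}$ and every $t\ge1$,*
$$\max\big\{\mathbb E\operatorname{gap}(h^{(t)}),\ \mathbb E\operatorname{gap}(g^{(t)})\big\}\le e^{-c\varepsilon t}\operatorname{gap}(g^{(0)})+C\varepsilon .$$
*Moreover, $\mathbb E\min_{s\in\mathbb R}\|U^{(t)}-g^*-s\|_{L^2(\mathbb T)}^2$ is at most $C$ times the right side.*

The proof is in Appendix A. It tracks the free energy of the chain and its *score*, the logarithmic gradient of its density relative to the Boltzmann weight. The score controls the gap. We split each coordinate of the score at a threshold set by the difference between the best and third-best points of a Poisson cloud. The part below the threshold contracts. The part above it is paid for by a drop in free energy. Convexity makes the reciprocal thresholds $O(1/\varepsilon)$ on average, however irregular the current potential is.

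## 5. Gibbs-OT: A Random Scheme for a Monge–Ampère Flow

For a point set $\xi\subset\mathbb R^d\times\mathbb R_+$, define the sampled Legendre transform
$$\mathcal L_\xi u(y)=\max_{(x,s)\in\xi}\,[x\cdot y-u(x)-s].$$
Let $\xi,\xi'$ be the periodic extensions of independent Poisson processes on $\mathbb T\times\mathbb R_+$ with intensities $p\otimes ds/T$ and $q\otimes ds/T$. The lowest point above $x_i$ has the law of $T\theta_i'/p_i$, and higher points play no role. So $u^{(t)}=|x|^2/2-U^{(t)}$ evolves by
$$u^{(t+1)}=\mathcal L_{\xi'}\mathcal L_\xi u^{(t)}, \tag{3}$$
with fresh $\xi,\xi'$ in each sweep. This map preserves order and commutes with adding constants.

**Definition 5.1 (Cell Problem).** A *system* consists of point sets $\xi_n$ and kernels $B_n(x,y)$ bounded above and below by fixed positive multiples of $|x-y|^2$. Its values are
$$w_0=0,\qquad w_n(y)=-\min_{(x,s)\in\xi_n}\,[w_{n-1}(x)+s+B_n(x,y)].$$
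In the *standard system*, $B_n=|x-y|^2/2$, and the $\xi_n$ are independent Poisson processes made periodic with period $R$. Their intensity is $a$ for odd $n$ and $b$ for even $n$. With $R=k^4$ and $k\to\infty$ through powers of two, set
$$v(a,b)=\lim\tfrac2k\,\mathbb Ew_k(0),\qquad \Phi(z)=v(e^{-z/2},e^{z/2}).$$

Let $\mathcal C$ be the set of convex $u$ such that $u-|x|^2/2$ is periodic. Write the right side of (1) as $\mathcal F(x,\nabla u,D^2u)$, with $\mathcal F(x,y,A)=-\infty$ unless $A$ is positive definite. A *viscosity solution* is a continuous $u$, with $u(\tau,\cdot)\in\mathcal C$, that has the following property. Every $C^2$ function touching $u$ from above at a positive time satisfies (1) there with $\le$, and every one touching from below satisfies it with $\ge$.

**Theorem 5.1 (Hydrodynamic limit).**

*(i) The function $\Phi$ exists. It is continuous, odd and strictly increasing, and $\Phi(z)\ge c_dz$ for $z\ge0$, with $c_d>0$.*

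*(ii) Fix positive Hölder probability densities $\bar p,\bar q$ and $u_0\in\mathcal C$. Equation (1) has a unique viscosity solution $u$ with $u(0,\cdot)=u_0$.*

*(iii) Let $T\to0$, with any discretizations of $\bar p,\bar q$ satisfying (H), and start from $g_i^{(0)}=|x_i|^2/2-u_0(x_i)$. For every finite $\tau_1$,*
$$\sup_{0\le\tau\le\tau_1}\big\|u^{(1+\lfloor\tau/\varepsilon\rfloor)}-u(\tau,\cdot)\big\|_\infty\to0\quad\text{in probability.}$$

The proof is in Appendix B.

*Remark 1 (Sharpness).* Suppose $u_0-\varphi$ is not constant, so that $\mathcal J(u_0)>0$. By continuity of $u$, there is $\tau_0>0$ such that the gap exceeds $\mathcal J(u_0)/2$ throughout the first $\tau_0/\varepsilon$ sweeps, with probability tending to one. Thus the rate in Theorem 4.1 has the best possible order.

*Remark 2 (Long time behavior).* Passing to the limit in Theorem 4.1 gives $\mathcal J(u(\tau))\le e^{-c\tau}\mathcal J(u_0)$. The flow (1) therefore solves the continuous OT problem from every initial condition in $\mathcal C$.

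## 6. Applications

### 6.1 A Cooling Schedule

Choose an integer $C_0$ with $e^{-cC_0}\le1/4$, where $c$ is the constant in Theorem 4.1. In epoch $k=0,1,2,\dots$, run
$$C_02^k\ \text{ sweeps at temperature }\ T_k=2^{-k(d+2)/2}.$$

**Proposition 6.1.** *As long as (H) holds at the current temperature, the expected gap after $t$ sweeps in total is at most $C/t$.*

*Proof.* Let $e_k$ be the expected gap at the end of epoch $k$. Gaps are bounded by $C$, and Theorem 4.1 gives $e_k\le e_{k-1}/4+C2^{-k}$. Hence $e_k\le C2^{-k}$. Within epoch $k$, the expected gap is at most $e_{k-1}+C2^{-k}$, and $t\le C_02^{k+1}$. ∎

This schedule has $T\asymp t^{-(d+2)/2}$. It does not depend on a target accuracy, so the run can be stopped early.

### 6.2 Warm Starts in WLM

Suppose an outer loop changes the weights on fixed supports, possibly adaptively, by at most $\eta$ in $\ell_1$ per step. Suppose also that every instance satisfies (H) with the same $T$ and $\Lambda$. A change of weights alters the gap of the stored state by at most $C\eta$. Running $\lceil C_0/\varepsilon\rceil$ sweeps per outer step therefore gives an expected gap of at most $C(4^{-k}+\varepsilon+\eta)$ at step $k$.

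## 7. Discussions

In the setting studied here, Gibbs-OT relaxes on the same time scale as Sinkhorn's algorithm with regularization $T^{2/(d+2)}$. This is a comparison of iteration counts. Our accuracy guarantee concerns the duality gap, and it is weaker than Berman's uniform estimate for Sinkhorn potentials. Assumption (H) requires at least order $\varepsilon^{-d}$ atoms. We do not treat other costs, domains with boundary, or mixing in total variation. We have no formula for $\Phi$, and we do not know whether it is differentiable.

## A. Proof of Theorem 4.1

**Preliminaries.** Put $a=p/T$ and $b=q/T$, and note that $T=\varepsilon^{1+d/2}$. List the successive blocks as $z_0=g^{(0)}$, $z_1=h^{(1)}$, $z_2=g^{(1)}$, and so on. The substitution $(g,h,p,q)\mapsto(-h,-g,q,p)$ exchanges the two updates, so we state each lemma for one parity of $n$.

Until the end of Lemma A.2, the total masses $|p|,|q|$ may differ from one and from each other. Only the density bounds and the mesh condition are used there. Appendix B needs this generality.

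We take densities, and condition on blocks, modulo addition of constants. If $g_i=u_i-\theta_i'/a_i$, integrating out the constant gives the density
$$\rho_u(g)=\frac T{|p|}\prod_ia_i\cdot\exp\Big(\langle a,g-u\rangle-\frac{|p|}T\max_i(g_i-u_i)\Big). \tag{4}$$
For $n\ge1$, the density $\rho_n$ of $z_n$ is a mixture of these over envelopes $u$, or the mirror image of such a mixture. So $\log\rho_n$ is $C/T$-Lipschitz in the sup norm. According to parity, define
$$f_n(g)=\frac{\rho_n(g)\,e^{-V(g,L_g)/T}}{T\prod a_i},\qquad f_n(h)=\frac{\rho_n(h)\,e^{-V(U_h,h)/T}}{T\prod b_j}.$$
The free energy and the score are
$$F_n=T\,\mathbb E\log f_n(z_n),\qquad D_n=T\nabla\log f_n(z_n).$$
The definitions give
$$\|D_n\|_1\le C,\qquad \langle D_n,\mathbf 1\rangle=|q|-|p|. \tag{5}$$

Let $z_n=h$ and $z_{n+1}=g$. Modulo a common constant, their joint density is $f_n(h)\,T\prod a_i\prod b_j\,e^{V(g,h)/T}\mathbf 1_\Omega$. Put $\sigma=h-L_g$, and let $P_0$ be the law of independent exponentials with rates $b_j$. Integrating out $h$ gives
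$$f_{n+1}(g)=\int f_n(L_g+\sigma)\,dP_0(\sigma).$$
Given $g$, the vector $\sigma$ has density $f_n(L_g+\sigma)/f_{n+1}(g)$ with respect to $P_0$. Let $I(j)$ be the index attaining $L_g(y_j)$, which is almost surely unique. Then
$$D_{n+1,i}=\sum_{j:\,I(j)=i}\mathbb E[D_{n,j}\mid g], \tag{6}$$
$$\delta_n:=F_n-F_{n+1}=T\,\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\sigma\mid g)\,\|\,P_0\big)\ge0. \tag{7}$$

**Sections.** For a conjugate pair $(U,L)$, put $u=|x|^2/2-U$, with Legendre transform $u^*$, and
$$\Delta(x,y)=\tfrac12|x-y|^2-U(x)+L(y)=u(x)+u^*(y)-x\cdot y\ge0 .$$
On $\mathbb T\times\mathbb T$, let $\Delta$ denote the minimum over lifts. It is $\sqrt d$-Lipschitz in each variable. Define
$$\omega_y(s)=\operatorname{vol}\{x\in\mathbb T:\Delta(x,y)\le s\},\qquad \nu(y)=1+\varepsilon^{-d/2}\omega_y(\varepsilon).$$
The set in the first formula is the projection of a convex set $S(s)\subset\mathbb R^d$. If $x_0\in S(0)$, then $S(2s)-x_0\subset2(S(s)-x_0)$. Hence
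$$\omega_y(2s)\le2^d\omega_y(s). \tag{8}$$
In particular, $\nu$ changes by at most a constant factor over distance $\varepsilon$.

For fixed $z\in\mathbb R^d$, the function $x\mapsto\Delta(x,z-x)$ is nonnegative and $2$-strongly convex. Therefore
$$\operatorname{vol}\{x\in\mathbb R^d:\Delta(x,z-x)\le\varepsilon\}\le C\varepsilon^{d/2}. \tag{9}$$
This is Minty's change of variables, used in a similar way by Carlier et al. (2023). If $y\in[0,1]^d$ and $\Delta(x,y)\le\varepsilon$, then $|x+y|\le C$. Integrating (9) over $z$ gives $\int\nu\le C$, and so
$$\sum_jq_j\nu(y_j)\le C. \tag{10}$$

**Thresholds.** Keep $z_n=h$ and $z_{n+1}=g$. Below each $g_i$, add auxiliary points whose distances from $g_i$ form an independent Poisson process of rate $a_i$. Denote these distances collectively by $\xi$. Given $h$, the points at atom $i$, including $g_i$, form a Poisson process of rate $a_i$ on $(-\infty,U_h(x_i)]$.

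A point at height $\gamma$ at atom $i$ has slack $M_{ij}+h_j-\gamma$ with respect to $j$. The smallest slack is $\sigma_j$. Let $\sigma_j^{(3)}$ be the third smallest. For $\beta\in(0,1)$, set
$$\alpha_j=\beta\,(\sigma_j^{(3)}-\sigma_j).$$
Since $h_j$ cancels, $\alpha_j$ is a function of $(g,\xi)$.

**Lemma A.1.** *With $\nu$ defined by the conjugate pair of $h$,*
$$\Pr(\sigma_j<\alpha_j\mid h)\le2\beta,\qquad \mathbb E[\alpha_j^{-3/2}\mid h]^{2/3}\le\frac{C\,\nu(y_j)}{\beta\varepsilon}.$$

*Proof.* Given $h$, the slacks form a Poisson process on $\mathbb R_+$ with nondecreasing rate. Its cumulative intensity is convex and vanishes at zero. It maps the slacks to the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process. Thus $\sigma_j<\alpha_j$ implies $\Gamma_1\le\beta\Gamma_3$, an event of probability $1-(1-\beta)^2\le2\beta$.

Subtract $h_j-U_h^c(y_j)$ from all slacks, and call the results $s_1<s_2<\cdots$. Their rate is $\lambda(s)=p\{\Delta(\cdot,y_j)\le s\}/T$. Writing $\omega=\omega_{y_j}$, the mesh condition gives
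$$c\,\omega(s-\sqrt d\,\varepsilon)\le T\lambda(s)\le C\,\omega(s+\sqrt d\,\varepsilon).$$
If $s_3\ge4\sqrt d\,\varepsilon$, then (8) gives
$$\Gamma_3\ge\tfrac{s_3}2\lambda(\tfrac{s_3}2)\ge c\varepsilon\,\omega(\tfrac{s_3}4)/T\ge c\varepsilon\,\omega(2s_3)/T\ge c\varepsilon\lambda(s_3).$$
Otherwise $\lambda(s_3)\le C\omega(\varepsilon)/T\le C\nu(y_j)/\varepsilon$. In both cases,
$$\frac1{s_3-s_1}\le\frac{\lambda(s_3)}{\Gamma_3-\Gamma_1}\le\frac C\varepsilon\cdot\frac{\nu(y_j)+\Gamma_3}{\Gamma_3-\Gamma_1}.$$
The variable $\Gamma_3-\Gamma_1$ is Gamma(2) and independent of $\Gamma_1$, and its reciprocal lies in $L^{3/2}$. ∎

**Lemma A.2 (Dissipation).** *Let $K_j\in[0,C]$ be functions of $g$ modulo constants. For $0<\kappa\le c$,*
$$\mathbb E\sum_jK_j\big(\mathbb E[D_{n,j}\mid g]\big)_+\le\mathbb E\sum_jK_j(D_{n,j})_+\mathbf 1_{\sigma_j<\alpha_j}+\frac{\delta_n}{\kappa\varepsilon}+\kappa\varepsilon\,\mathbb E\sum_j\frac{q_jK_j^2}{\alpha_j}.$$

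*Proof.* Let $\mathbb E'$ denote expectation given $(g,\xi)$. Conditioning on $\xi$ does not change the law of $\sigma$ given $g$. Put $\chi_j(s)=\min(1,s/\alpha_j)$ and $\zeta_j=b_j\chi_j(\sigma_j)-\chi_j'(\sigma_j)$. Since $\chi_j(0)=0$, integration by parts in $\sigma_j$ gives $\mathbb E'[D_{n,j}\chi_j(\sigma_j)]=T\,\mathbb E'\zeta_j$. Hence
$$(\mathbb E'D_{n,j})_+\le T(\mathbb E'\zeta_j)_++\mathbb E'\big[(D_{n,j})_+\mathbf 1_{\sigma_j<\alpha_j}\big].$$

Under $P_0$, the $\zeta_j$ are independent, and $\zeta_j\le b_j$. Integration by parts also gives
$$\int\zeta_j\,dP_0=0,\qquad \int\zeta_j^2\,dP_0=\int(\chi_j')^2\,dP_0\le b_j/\alpha_j .$$
The mesh condition implies $q_j\le C\varepsilon^d$, so $\kappa\varepsilon K_jb_j\le1$ for small $\kappa$.

Let $Z$ be the sum of $K_j\zeta_j$ over those $j$ with $\mathbb E'\zeta_j>0$. The variational inequality for relative entropy, with $e^x\le1+x+x^2$ for $x\le1$, gives
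$$\kappa\varepsilon\,\mathbb E'Z\le\mathrm{KL}+\log\int e^{\kappa\varepsilon Z}dP_0\le\mathrm{KL}+\kappa^2\varepsilon^2\sum_jK_j^2b_j/\alpha_j ,$$
where $\mathrm{KL}$ is the divergence in (7). Multiply by $T/(\kappa\varepsilon)$ and take expectations. ∎

For the rest of this appendix, $|p|=|q|=1$ and (H) holds.

**Lemma A.3 (Free energy and gap).** *For $n\ge1$:*

*(i) $\mathbb E\operatorname{gap}(z_n)-C\varepsilon\le F_n+W\le\mathbb E\operatorname{gap}(z_n)$.*

*(ii) $\mathbb E\operatorname{gap}(z_n)\le\mathbb E\operatorname{gap}(z_{n-1})+C\varepsilon$.*

*(iii) If $z_n=g$, then $\mathbb E\operatorname{gap}(g)\le C\varepsilon+\mathbb E\langle D_n,\hat g-g^*\rangle$.*

*Proof.* Take $z_n=g$, and let $r(g)=T\prod a_i\cdot e^{\langle a,g-\hat g\rangle}$. The map $g\mapsto\hat g$ preserves order, commutes with constants and fixes envelopes. So $\hat g\le U+\max(g-U)$ for every envelope $U$. By (4), $\rho_U\le r$, and hence $\rho_n\le r$.

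Uniformly bounded, uniformly Lipschitz convex functions on a cube have a sup-norm $\varepsilon$-net of size $\exp(C\varepsilon^{-d/2})$ (Bronshtein, 1976). Apply this to the functions $|x|^2/2-U$. We obtain an $\varepsilon$-net $\mathcal N$ for the envelopes modulo constants, with $\log|\mathcal N|\le C\varepsilon/T$.

If $u\in\mathcal N$ and $\|\hat g-u-s\|_\infty\le\varepsilon$, then $\max(g-u)\le s+\varepsilon$. Thus $\hat g\ge u+\max(g-u)-2\varepsilon$, which gives $r(g)\le e^{2\varepsilon/T}\rho_u(g)$. Summing over $\mathcal N$, we get $T\log\int r\le C\varepsilon$. By Jensen's inequality, every probability density $\rho\le r$ satisfies
$$0\le T\int\rho\log(r/\rho)\le C\varepsilon. \tag{11}$$
Since $T\log f_n+W=\operatorname{gap}-T\log(r/\rho_n)$, this proves (i).

Now condition on $U=U_{z_{n-1}}$. We have $T\log(r/\rho_U)=\langle p,U-\hat g\rangle+\max(g-U)$, and the last term has mean $-T$. So (11) gives
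$$\mathbb E\langle p,U-\hat g\rangle\le C\varepsilon. \tag{12}$$
Also $L_g\le L_U$, so $\operatorname{gap}(g)\le\operatorname{gap}(z_{n-1})+\langle p,U-\hat g\rangle$. This proves (ii).

For (iii), note that $\hat g_i=U_i$ when $g_i=U_i$. Integration by parts in $g_i$ gives $\mathbb E\,\partial_i\hat g_i=a_i\mathbb E(U_i-\hat g_i)$, an identity of the type in Efron (1965). By (12), $T\,\mathbb E\operatorname{div}\hat g\le C\varepsilon$.

The field $X(g)=\hat g-g^*-\langle p,\hat g-g^*\rangle\mathbf 1$ is bounded, Lipschitz and invariant under constants. Its divergence is $\operatorname{div}\hat g-1$. The identity $\int\operatorname{div}(\rho_nX)=0$ reads
$$\mathbb E\Big[\sum_jq_jX_{I(j)}-\langle p,X\rangle\Big]=T\,\mathbb E\operatorname{div}X+\mathbb E\langle D_n,X\rangle .$$
For $i=I(j)$, feasibility of $(g^*,h^*)$ gives
$$\hat g_i-g_i^*=L_g(y_j)+M_{ij}-g_i^*\ge L_g(y_j)-h_j^*.$$
So the bracket on the left is at least $V(g^*,h^*)-V(\hat g,L_g)\ge\operatorname{gap}(g)-C\varepsilon$, by (2). Finally, $\langle D_n,\mathbf 1\rangle=0$ by (5). ∎

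**Weights.** An exponential rate requires weighting the score by the local error. For a conjugate pair $(U,L)$, put
$$w=U-g^*-\gamma,\qquad w'=(L-h^*)\circ\nabla\varphi-\gamma,$$
with $\gamma$ chosen so that $\int_{\mathbb T}w=0$. On $\mathbb R^d$,
$$\Delta(x,\nabla\varphi(x'))=B(x,x')-w(x)+w'(x').$$
Hence $w'(x')=\max_x[w(x)-B(x,x')]$ and $w(x)=\min_{x'}[w'(x')+B(x,x')]$. In particular $w\le w'$. Also $\mathcal J=\int(w'-w)\bar p$.

With $\eta=1/(16\sqrt\Lambda)$, define
$$\ell(x)=\varepsilon^{1/4}+\max_z\Big[\max\{w(z),-w'(z),0\}^{1/2}-\eta|x-z|\Big].$$
This function is periodic, $\eta$-Lipschitz and bounded by $C$. Let $\ell_n$ correspond to the conjugate pair of $z_n$. The weights of the atoms are
$$K_n(x_i)=\ell_n(x_i)^2,\qquad K_n(y_j)=\ell_n\big((\nabla\varphi)^{-1}y_j\big)^2 .$$

**Lemma A.4.**

*(i) $|w|,|w'|\le2\ell^2$ and $\int_{\mathbb T}\ell^4\le C(\mathcal J+\varepsilon)$.*

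*(ii) If $z_n=h$, then $\sum_jq_jK_n(y_j)^2\nu(y_j)\le C(\operatorname{gap}(h)+\varepsilon)$.*

*(iii) If $z_n=h$ and $z_{n+1}=g$, put $N=\|U_h^c-L_g\|_\infty$ and $\Xi=1+N/\sqrt\varepsilon$. Then $\mathbb E[\Xi^6\mid h]\le C$, and $K_{n+1}(x_{I(j)})\le C\,\Xi\,K_n(y_j)$ for all $j$.*

*Proof.* (i) For the maximizing $z$,
$$w'(x)=w(z)-B(z,x)\le(\ell(x)+\eta|x-z|)^2-|x-z|^2/\Lambda\le2\ell(x)^2 .$$
Likewise $w\ge-2\ell^2$. The first claim follows because $w\le w'$.

We use the Hopf–Lax semigroup $Q_sw(x)=\max_z[w(z)-|x-z|^2/(2s)]$, as in Bobkov et al. (2001). For $s\le1/(2\Lambda)$ we have $w\le Q_sw\le w'$, and $\partial_sQ_sw=\frac12|\nabla Q_sw|^2$ almost everywhere. Some such $s$ therefore has $\int|\nabla Q_sw|^2\le C\mathcal J$. Also $\int(w'-w)^2\le C\mathcal J$, because $0\le w'-w\le C$. The Poincaré inequality for $Q_sw$ now yields
$$\int(w^2+w'^2)\le C\mathcal J .$$

Suppose $\ell(x)>\varepsilon^{1/4}$, let $z$ attain the maximum defining $\ell(x)$, and let $\lambda$ be the square root at $z$. Then $\lambda\ge\ell(x)-\varepsilon^{1/4}$ and $|x-z|\le\lambda/\eta$. On the ball of radius $\lambda/\sqrt{2\Lambda}$ about $z$, we have $w'\ge\lambda^2/2$ if $w(z)=\lambda^2$, and $w\le-\lambda^2/2$ if $w'(z)=-\lambda^2$. So $(\ell-\varepsilon^{1/4})^2$ is at most $C$ times the Hardy–Littlewood maximal function of $|w|+|w'|$. The $L^2$ maximal inequality proves (i).

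(ii) If $\Delta(x,\nabla\varphi(x'))\le s$, then $|x-x'|^2/\Lambda\le s+\ell(x)^2+\ell(x')^2$. Since $\ell$ is $\eta$-Lipschitz, it follows that
$$\eta|x-x'|\le\tfrac14\big(\min\{\ell(x),\ell(x')\}+\sqrt s\big). \tag{13}$$
Take $s=\varepsilon$ and $y=\nabla\varphi(x')$, and put $x''=(\mathrm{id}+\nabla\varphi)^{-1}(x+y)$. This inverse is $1$-Lipschitz, so $|x''-x'|\le|x-x'|$. By (13), both $\ell(x)$ and $\ell(x')$ are at most $3\ell(x'')$. Since $x''$ is a bi-Lipschitz function of $x+y$, (9) gives
$$\iint_{\mathbb T\times\mathbb T}\mathbf 1_{\Delta\le\varepsilon}\,\big(\ell(x)^4+\ell(x')^4\big)\,dx\,dy\le C\varepsilon^{d/2}\int_{\mathbb T}\ell^4 .$$
Both $\ell$ and $\nu$ change by at most a constant factor over distance $C\varepsilon$. The mesh condition, (i) and (2) now give (ii) and its mirror image.

(iii) Cover $\mathbb T$ by $C\varepsilon^{-d/2}$ balls of radius $\sqrt\varepsilon$. Each doubled ball has $p$-mass at least $c\varepsilon^{d/2}$. The minimum of $U_h(x_i)-g_i$ over its atoms is therefore exponential with mean at most $C\varepsilon$. By Lipschitz continuity, $N$ is at most $C\sqrt\varepsilon$ plus the largest of these minima. This gives the moment bound.

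The conjugate pairs of $h$ and $g$ differ by at most $N$, so $|\ell_{n+1}-\ell_n|\le\sqrt{2N}$. For the pair of $h$,
$$\Delta(x_{I(j)},y_j)\le U_h^c(y_j)-L_g(y_j)\le N.$$
Thus (13) gives $K_{n+1}(x_{I(j)})\le C(K_n(y_j)+N)$. We conclude using $K_n\ge\sqrt\varepsilon$. ∎

**Proof of Theorem 4.1.** Let $G_n^\pm=\mathbb E\sum K_n\,(D_n)_\pm$, where the sum is over the coordinates of $z_n$. Put $G_n=G_n^++G_n^-$ and $e_n=\mathbb E\operatorname{gap}(z_n)+\varepsilon$. By (5), $G_n\le C$.

Lemma A.4(i) gives $|\hat g_i-g_i^*-\gamma|\le|w(x_i)|+C\varepsilon\le CK_n(x_i)$. Since $\langle D_n,\mathbf 1\rangle=0$, Lemma A.3 yields
$$e_n\le C\varepsilon+CG_n,\qquad e_{n+1}\le Ce_n. \tag{14}$$

Let $z_n=h$. Use (6) and Lemma A.2 with $K_j=K_{n+1}(x_{I(j)})$, and estimate the right side conditionally on $h$. Lemma A.1, Lemma A.4(iii) and Hölder's inequality give
$$\mathbb E[\Xi\,\mathbf 1_{\sigma_j<\alpha_j}\mid h]\le C\sqrt\beta,\qquad \mathbb E[\Xi^2/\alpha_j\mid h]\le\frac{C\nu(y_j)}{\beta\varepsilon}.$$
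Together with Lemma A.4(ii), these imply
$$G_{n+1}^+\le C\sqrt\beta\,G_n^++\frac{\delta_n}{\kappa\varepsilon}+\frac{C\kappa}\beta e_n .$$
From (6) and Lemma A.4(iii) alone, $G_{n+1}^-\le CG_n^-$.

When $z_n=g$, the same two inequalities hold with the signs exchanged. Each sign thus contracts once in two consecutive steps. Using (14),
$$G_{n+2}\le C\sqrt\beta\,G_n+\frac{C(F_n-F_{n+2})}{\kappa\varepsilon}+\frac{C\kappa}\beta(\varepsilon+G_n).$$
Fix $\beta$ small and then $\kappa$ small. For some constant $C_1$,
$$G_{n+2}\le\tfrac12G_n+C_1(F_n-F_{n+2})/\varepsilon+C\varepsilon .$$

Set $Y_n=F_n+W+\varepsilon G_n/C_1$. Then $Y_{n+2}\le Y_n-\varepsilon G_n/(2C_1)+C\varepsilon^2$. Lemma A.3(i) and (14) give $Y_n\le C\varepsilon+CG_n$. Hence
$$Y_{n+2}\le(1-c\varepsilon)Y_n+C\varepsilon^2 .$$
By Lemma A.3, $Y_1,Y_2\le\operatorname{gap}(g^{(0)})+C\varepsilon$ and $\mathbb E\operatorname{gap}(z_n)\le Y_n+C\varepsilon$. Iterating gives the stated bound with $t-1$ in place of $t$. Since gaps are bounded, the difference is absorbed in $C\varepsilon$. The $L^2$ estimate follows from Lemma A.4(i) and (2). ∎

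## B. Proof of Theorem 5.1

In this appendix, $a,b$ are scalar intensities in a compact subset of $(0,\infty)$, and $k$ is a large power of two. Constants may depend on that subset, on the kernel bounds and on the test functions.

**Lemma B.1 (Fluctuations).** *There is $\gamma=\gamma(d)>0$ with the following property. For the standard system with $4k^3\le R\le k^5$, every $n\le k+1$ and every $r\ge1$,*
$$\big\|\max_y|w_n(y)-\mathbb Ew_n(0)|\,\big\|_{L^r}\le C_rk^{1-\gamma}.$$

*Proof.* Let $Sw(y)=-\min_x[w(x)+|x-y|^2/2]$ be the noiseless step. Put $N_n=\|Sw_{n-1}-w_n\|_\infty$ and $H=1+\operatorname{osc}w_{n-1}$.

The function $w_{n-1}+|x|^2/2$ is convex, so $w_{n-1}$ is $\sqrt{2H}$-Lipschitz. A minimizer in $Sw_{n-1}(y)$ lies within $\sqrt{2H}$ of $y$. Moving it a distance at most $\sqrt d\rho$, with $\rho\le1$, therefore costs at most $C\sqrt H\rho$.

Tile the period cell by cubes of side between $\rho/2$ and $\rho$, where $\rho=H^{-1/(2d+2)}$. The lowest point of $\xi_n$ above each cube is exponential with mean at most $C\rho^{-d}=C\sqrt H\rho$. Fix $\beta\in(\frac d{2d+2},\frac12)$. Taking the maximum over the cubes gives
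$$\mathbb E[N_n^r\mid\xi_1,\dots,\xi_{n-1}]^{1/r}\le C_rH^{\frac d{2d+2}}\log(RH)\le C_rH^\beta\log k. \tag{15}$$

Each step is nonexpansive in the sup norm. Replacing $w_j$ by $Sw_{j-1}$ thus changes $w_n$ by at most $N_j$. So the $j$-th increment of the Doob martingale of $w_n(y)$ is at most $N_j+\mathbb E[N_j\mid\xi_1,\dots,\xi_{j-1}]$ in absolute value. Burkholder's inequality and stationarity give
$$\|w_n(y)-\mathbb Ew_n(0)\|_{L^r}\le C_r\sqrt k\,\max_{j\le n}\|N_j\|_{L^r}\qquad(r\ge2).$$

Let $X_n=1+\max_y|w_n(y)-\mathbb Ew_n(0)|$. Since $w_n$ is $2\sqrt{X_n}$-Lipschitz, $X_n$ is at most $C$ plus twice the maximum of $|w_n-\mathbb Ew_n(0)|$ over a unit net. The net has at most $Ck^{5d}$ points. Hence
$$\|X_n\|_{L^r}\le C_r\,k^{1/2+5d/r}(\log k)\max_{j<n}\|X_j\|_{L^r}^\beta .$$
By induction, $\|X_n\|_{L^r}\le(C_rk^{1/2+5d/r}\log k)^{1/(1-\beta)}$. As $\beta<1/2$, this proves the claim for large $r$, and hence for all $r$. ∎

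Call a system *$k$-dense* if, for each $n\le k$, every unit ball contains some $x$ with $(x,s)\in\xi_n$ and $s\le k$. The standard systems in Lemma B.1 are $k$-dense except with probability $Ce^{-ck}$. Let $Q=\{(x,s):|x|\le k^3,\ s\le k^3\}$.

**Lemma B.2 (Locality).** *Let $(\xi_n,B_n)$ and $(\xi_n',B_n')$ be $k$-dense systems, and let $\delta\le1$. Call $(x,s)$ and $(x',s)$ partners if $|x-x'|\le\delta$. Suppose that, for $n\le k$:*

- *for even $n$, every point of $\xi_n\cap Q$ has a partner in $\xi_n'$;*
- *for odd $n$, every point of $\xi_n'\cap Q$ has a partner in $\xi_n$;*
- *$|B_n(x,y)-B_n'(x',y')|\le1/k$ whenever $|x-x'|,|y-y'|\le\delta$ and all four points have norm at most $2k^3$.*

*Then $w_k(0)\le w_k'(0)+1$.*

*Proof.* Density gives $\|w_n\|_\infty\le n(k+C)\le Ck^2$. Hence a minimizer defining $w_n(y)$ has $|x-y|\le Ck$ and $s\le Ck^2$. The same holds for $w_n'$. For a large constant $C'$, we claim that
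$$(-1)^n\big(w_n(y)-w_n'(y')\big)\le n/k$$
whenever $|y-y'|\le\delta$ and $|y|,|y'|\le k^3-C'nk$.

For even $n$, take a minimizer $(x,s)$ for $w_n(y)$, and use its partner as a competitor for $w_n'(y')$. This gives
$$w_n(y)-w_n'(y')\le w_{n-1}'(x')-w_{n-1}(x)+1/k,$$
which is at most $n/k$ by induction. For odd $n$, exchange the two systems. Finally, take $n=k$ and $y=y'=0$. ∎

**Lemma B.3 (Velocity).** *The limit $v(a,b)$ exists, and for $4k^3\le R\le k^5$,*
$$\|w_k(0)-\tfrac k2v(a,b)\|_{L^r}\le C_rk^{1-\gamma}. \tag{16}$$
*It is continuous, nonincreasing in $a$ and nondecreasing in $b$. Moreover,*
$$v(b,a)=-v(a,b),\qquad v(a,b)=(ab)^{-\frac1{d+2}}\,\Phi(\log(b/a)).$$

*Proof.* Write $m(k,R)=\mathbb Ew_k(0)$. Systems with two admissible periods can be coupled to agree on $Q$. Lemmas B.1 and B.2 then give $|m(k,R)-m(k,R')|\le Ck^{1-\gamma}$.

An even number of steps preserves order and commutes with constants. So Lemma B.1 also gives $|m(2k,R)-2m(k,R)|\le Ck^{1-\gamma}$. Consecutive terms of the dyadic sequence $2m(k,k^4)/k$ thus differ by at most $Ck^{-\gamma}$. This proves existence and (16).

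Monotonicity follows by adding points. For fixed $k$, a sufficiently small change of $(a,b)$ leaves all points in $Q$ unchanged with probability near one. By Lemma B.2 and (16), it changes $v$ by at most $Ck^{-\gamma}$. This proves continuity.

The function $w_{k+1}$ arises from $w_1$ by $k$ steps with the intensities exchanged. We have $|w_1|\le N_1$ and $|w_{k+1}+m(k,R)|\le X_k+N_{k+1}$. These errors have mean $o(k)$ by (15) and Lemma B.1, so $v(b,a)=-v(a,b)$.

Finally, the dilation $(x,s)\mapsto(\lambda x,\lambda^2s)$ multiplies $w_n$ by $\lambda^2$ and the intensities by $\lambda^{-d-2}$. Thus $v(\mu a,\mu b)=\mu^{-2/(d+2)}v(a,b)$, which gives the last formula. ∎

From now on, $k$ is the largest power of two with $k\le\varepsilon^{-1/40}$. A *window* consists of $k/2$ sweeps (3), and $\mathcal S$ denotes the corresponding random map. It also acts on convex functions outside $\mathcal C$. Write $\mathcal F[\psi]=\mathcal F(x,\nabla\psi,D^2\psi)$.

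**Lemma B.4 (Consistency).** *Let $\psi:\mathbb R^d\to\mathbb R$ be uniformly convex with Lipschitz gradient, and $C^3$ near a compact set $\mathcal K$. For all $\eta,r>0$, with probability $1-O(\varepsilon^r)$,*
$$\max_{\mathcal K}\big|\mathcal S\psi-\psi-\tfrac{\varepsilon k}2\mathcal F[\psi]\big|\le\eta\varepsilon k,$$
*and the iterates after each sweep of the window are within $C\varepsilon k^2$ of $\psi$ on $\mathbb R^d$. The densities need not have equal mass.*

*Proof.* Fix $x_0\in\mathcal K$, and let $A=D^2\psi(x_0)$. Use the coordinates
$$x=X(\zeta):=x_0+\sqrt\varepsilon A^{-1/2}\zeta,\qquad y=\nabla\psi(X(\zeta))$$
in the two spaces, and divide heights by $\varepsilon$. Write the successive transforms of $\psi$ as $\psi^*+\varepsilon w_n$ for odd $n$ and $\psi+\varepsilon w_n$ for even $n$.

The $w_n$ are then the values of a system. Its kernels are the Bregman divergence of $\psi$ and its transpose, divided by $\varepsilon$. On the ball of radius $2k^3$, they equal $|\zeta-\zeta'|^2/2+O(\sqrt\varepsilon k^9)$.

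Each unit $\zeta$-ball contains a ball of radius $c\sqrt\varepsilon$ in the original coordinates. By periodicity and the mesh condition, the system is $k$-dense except with probability $Ck\varepsilon^{-d/2}e^{-ck}$. Density gives $|w_n|\le Ck^2$, which is the second claim.

The point processes can be generated from those for $\bar p$ and $\bar q$ by moving each point a distance at most $\varepsilon$. In $\zeta$, this distance is at most $\delta=C\sqrt\varepsilon$. The ball $|\zeta|\le2k^3$ embeds in the torus. On it, the unmoved processes have intensities $a+o(1)$ and $b+o(1)$, where
$$a=\bar p(x_0)(\det A)^{-1/2},\qquad b=\bar q(\nabla\psi(x_0))(\det A)^{1/2}.$$

Fix a small $\eta'>0$. By adding and deleting points, couple the system with the standard systems of intensities $(a+\eta',b-\eta')$ and $(a-\eta',b+\eta')$. Since $\sqrt\varepsilon\le k^{-20}$, Lemma B.2 applies. It places $w_k(0)$ between their values, up to an error of one.

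Now $v(a,b)=\mathcal F[\psi](x_0)$. By continuity of $v$, (16) and Markov's inequality, the first claim holds at $x_0$, with estimates uniform over $x_0\in\mathcal K$.

Take a union bound over an $\varepsilon$-net of $\mathcal K$. On the dense event, $\mathcal S\psi$ is convex and within $C\varepsilon k^2$ of $\psi$, so it is uniformly Lipschitz near $\mathcal K$. Passing from the net to $\mathcal K$ costs $O(\varepsilon)=o(\varepsilon k)$. ∎

The properties proved so far would allow $\Phi$ to vanish on an interval. The Boltzmann structure excludes this.

**Lemma B.5 (No pinning).** *$\Phi(z)\ge c_dz$ for $0<z\le1$.*

*Proof.* Run the chain from $g^{(0)}=0$ on grid discretizations of the constant densities $\bar p=e^{-z/2}$ and $\bar q=e^{z/2}$. The excess mass $\mu=|q|-|p|$ lies in $[z,2]$.

Use unit weights, so that $G_n^+=\mathbb E\sum(D_n)_+$. By (5), $\mu\le G_n^+\le C$. For even $n$, the mirror image of (6) gives $G_{n+1}^+\le G_n^+$. For odd $n$, apply Lemmas A.1 and A.2 with $\beta=1/4$, together with (10). We obtain
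$$G_{n+2}^+\le G_{n+1}^+\le\tfrac12G_n^++\frac{\delta_n}{\kappa\varepsilon}+C\kappa ,$$
where $C$ depends only on $d$. Choose $\kappa$ to be a small multiple of $\mu$, and sum over odd $n$. Since every $\delta_n$ is nonnegative,
$$\liminf_{t\to\infty}\frac{F_1-F_{2t-1}}t\ge c_d\,\varepsilon\mu^2 .$$

Keep $\varepsilon$ fixed. The differences $h_j^{(t)}-U^{(t)}(0)$ have second moments bounded uniformly in $t$. So the differential entropy of $h^{(t)}$ modulo constants is bounded above. The definition of $F_n$ gives
$$-F_{2t-1}\le\mathbb E\,V(U^{(t)},h^{(t)})+O(1)=\mu\,\mathbb Eu^{(t)}(0)+O(1),$$
where $O(1)$ is independent of $t$. Therefore
$$\liminf_{t\to\infty}\mathbb Eu^{(t)}(0)/t\ge c_d\,\varepsilon\mu. \tag{17}$$

Let $\psi=|x|^2/2$, so that $\mathcal F[\psi]=\Phi(z)$. By monotonicity, each window increases $\max(u^{(t)}-\psi)$ by at most a copy of $Z=\max(\mathcal S\psi-\psi)$. Using the lowest point of each Poisson process gives $\|Z\|_{L^2}\le Ck$. Lemma B.4 with $\mathcal K=[0,1]^d$ then shows that $\mathbb EZ\le\frac{\varepsilon k}2(\Phi(z)+o(1))$ as $\varepsilon\to0$.

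The left side of (17) is thus at most $\varepsilon(\Phi(z)+o(1))$. Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

**Proof of Theorem 5.1(i).** Existence, continuity and oddness follow from Lemma B.3. That lemma also gives $\Phi(z)=e^{z/(d+2)}v(1,e^z)$, and the last factor is nondecreasing. By Lemma B.5, it is positive for $z>0$. So $\Phi$ is strictly increasing and grows at least exponentially, and the linear bound extends to all $z\ge0$. ∎

It follows that $\mathcal F$ is continuous with values in $[-\infty,\infty)$, and nondecreasing in $A$. We prove (ii) and (iii) by the monotone scheme method of Barles and Souganidis (1991).

**Uniqueness.** Let $P,P'$ be the periodic parts of two solutions with the same initial data. They are uniformly Lipschitz in $x$. Suppose $P>P'$ somewhere before time $\tau_1$. Over $0\le\tau<\tau_1$ and $0\le\tau'\le\tau_1+1$, maximize
$$P(\tau,x)-P'(\tau',x')-\frac{|x-x'|^2}{2\beta}-\frac{(\tau-\tau')^2}{2\kappa}-\frac\sigma{\tau_1-\tau}.$$
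Fix $\sigma$ small and then $\kappa$ small. For all small $\beta$, the maximum is positive and is attained at interior times, with $|x-x'|\le C\beta$.

Put $\alpha=(\tau-\tau')/\kappa$ and $\zeta=(x-x')/\beta$. The theorem of sums (Crandall et al., 1992, Theorem 3.2) supplies limiting second-order jets at this maximum whose spatial Hessians satisfy $X\le Y$. The viscosity inequalities and monotonicity of $\mathcal F$ give
$$\alpha+\sigma/\tau_1^2\le\mathcal F(x,x+\zeta,I+Y),\qquad \alpha\ge\mathcal F(x',x'+\zeta,I+Y).$$
The first inequality forces $I+Y>0$. Since $\alpha$ is bounded and $\Phi(\pm\infty)=\pm\infty$, the two together confine $\det(I+Y)$ to a compact subset of $(0,\infty)$ independent of $\beta$. The right sides therefore differ by $o(1)$ as $\beta\to0$. This contradicts $\sigma>0$.

**Compactness.** Fix a countable family of test functions for Lemma B.4, of two kinds.

The first kind is a countable dense set of smooth, uniformly convex members of $\mathcal C$, with $\mathcal K=[0,1]^d$. These are dense because one can mollify the periodic part and shrink it slightly.

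The second kind consists of the functions
$$s_0+y_0\cdot(x-x_0)+\chi(|x-x_0|_A) \tag{18}$$
with rational parameters, and $\mathcal K=\{|x-x_0|_A\le3\rho/2\}$. Here $A>0$, $|x|_A^2=x\cdot Ax$ and $\chi(0)=\chi'(0)=0$. Also $\chi''=1$ on $[0,2\rho]$, and $\chi''=m>0$ beyond $2\rho$.

Take any sequence $\varepsilon\to0$. By Borel–Cantelli, it has a subsequence along which the following holds almost surely. For each test function and each rational $\eta>0$, the conclusion of Lemma B.4 eventually holds in all windows among the first $\varepsilon^{-2}$ sweeps. By the mirror image of the bound on $N$ in Lemma A.4(iii), we may also assume $u^{(1)}\to u_0$ uniformly. Fix such an outcome, and write $u^\varepsilon(\tau)=u^{(1+\lfloor\tau/\varepsilon\rfloor)}$.

The set $\mathcal C$ is compact modulo constants, so it has a finite $\eta$-net of test functions of the first kind. Comparing with these, window by window, gives
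$$\|u^\varepsilon(\tau')-u^\varepsilon(\tau)\|_\infty\le4\eta+C_\eta|\tau'-\tau|+o(1).$$
By Arzelà–Ascoli, every further subsequence has a subsequence converging uniformly on bounded time intervals. Its limit $u$ is continuous, takes values in $\mathcal C$, and starts at $u_0$.

**The limit is a subsolution.** Suppose a $C^2$ function touches $u$ from above at $(\tau_0,x_0)$, with $\tau_0>0$. Let it have time derivative $\alpha$, gradient $y_0$ and Hessian $A_0$, and suppose $\alpha>\mathcal F(x_0,y_0,A_0)$. Convexity of $u$ gives $A_0\ge0$. Choose $A>A_0$ and numbers $\alpha',\alpha''$ with
$$\mathcal F(x_0,y_0,A)<\alpha'<\alpha''<\alpha .$$

Let $\psi$ be given by (18) with these real parameters and $s_0=u(\tau_0,x_0)$. For small $\rho$, we have $\mathcal F[\psi]<\alpha'$ on $\mathcal K_0=\{|x-x_0|_A\le\rho\}$. For small $\rho$ and $\sigma$, Taylor's formula gives
$$u(\tau,x)\le\psi(x)+\alpha''(\tau-\tau_0)-c|x-x_0|^2 \tag{19}$$
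whenever $\tau_0-\sigma\le\tau\le\tau_0$, $|x-x_0|_A\le5\rho$ and $m\ge1$. Since $u\le|x|^2/2+C$, a large $m$ makes (19) hold on all of $\mathbb R^d$.

Decrease $\sigma$ so that $(\alpha''-\alpha')\sigma<\frac c2|x-x_0|^2$ outside $\mathcal K_0$. Choose $\eta<c/2$ with $3\eta<(\alpha''-\alpha')\sigma$. Take a rational test function $\tilde\psi$ with $|\tilde\psi-\psi|\le\eta(1+|x-x_0|^2)$, whose set $\mathcal K$ contains $\mathcal K_0$, and with $\mathcal F[\tilde\psi]<\alpha'$ on $\mathcal K_0$. Define
$$\Theta(\tau,x)=\tilde\psi(x)+2\eta-\alpha''\sigma+\alpha'(\tau-\tau_0+\sigma).$$

By (19), $u\le\Theta-\eta$ at time $\tau_0-\sigma$, and also outside $\mathcal K_0$ throughout the interval. For small $\varepsilon$, we thus have $u^\varepsilon\le\Theta$ at the first window boundary in the interval, and outside $\mathcal K_0$ throughout. Monotonicity and Lemma B.4 carry this inequality on $\mathcal K_0$ from each window boundary to the next. In the limit,
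$$u(\tau_0,x_0)\le\Theta(\tau_0,x_0)\le u(\tau_0,x_0)+3\eta-(\alpha''-\alpha')\sigma,$$
a contradiction.

**The limit is a supersolution.** If $A_0$ is not positive definite, then $\mathcal F=-\infty$ and there is nothing to prove. Otherwise choose $0<A<A_0$ and reverse the inequalities above. Only the global extension of (19) changes.

The convex function $u(\tau,x)-s_0-y_0\cdot(x-x_0)$ is $o(1)$ at $x_0$ as $\sigma\to0$. It is at least $12\rho^2$ on the ellipsoid $|x-x_0|_A=5\rho$. For small $\sigma$, it therefore exceeds $2\rho|x-x_0|_A$ outside that ellipsoid. It also grows quadratically at infinity. Meanwhile $\chi(r)\le2\rho r-2\rho^2+mr^2/2$ for $r\ge2\rho$. So a small $m$ gives the reversed form of (19) on $\mathbb R^d$, with $+c|x-x_0|^2$ as its last term. The barrier argument then applies unchanged.

Every limit point is therefore a viscosity solution. This proves existence and completes (ii). By uniqueness, every sequence $\varepsilon\to0$ has a subsequence along which $u^\varepsilon\to u$ almost surely. This proves (iii). ∎
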